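# The Exact Asymptotic Regret of Thompson Sampling in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear bandits model sequential decisions in which all actions share one unknown reward parameter, and Thompson sampling is among their most widely used policies. For independent arms, its regret is known exactly to first order and matches the Lai–Robbins bound. With a shared parameter, it is known to be suboptimal on some instances, but the constant in front of $\log T$ has not been identified. We show that this constant is governed by a D-optimal design on the actions, after projecting out the optimal directions and dividing by the gaps. Specifically, we establish: (i) the exact regret of uninflated Thompson sampling, almost surely and in expectation, for every finite action set on which this design is unique, as it generically is; (ii) that the sum of squared gaps grows as $2(d-1)\log T$ whenever the optimal action is unique and nonzero, which no consistent policy can improve; and (iii) an extension to continuous context distributions, where near-ties contribute a second explicit term. When the design is not unique, we confine the normalized regret to an explicit interval, and give an example in which it has an arcsine limit law on the whole interval.

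## 1 Introduction

In a linear bandit, a policy repeatedly selects a vector from an available set and observes a noisy inner product of that vector with an unknown parameter. Thompson sampling draws a parameter from the posterior and acts as if the draw were correct. Its simplicity has made it a default choice, so it is natural to ask how much regret it incurs on a given instance.

For independent arms, the answer is classical. Thompson sampling attains the lower bound of Lai and Robbins (1985), as shown by Kaufmann et al. (2012) and Agrawal and Goyal (2013a), and its regret obeys a strong law of large numbers (Fan and Glynn, 2022). For linear bandits, the best achievable constant is also known. It is the value of an allocation problem in the style of Graves and Lai (1997), and it is attained by policies built to solve that problem (Lattimore and Szepesvári, 2017; Hao et al., 2020; Tirinzoni et al., 2020). Lattimore and Szepesvári (2017) give an example in which Thompson sampling falls far short of it.

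Less is known about the constant of Thompson sampling itself. General frequentist analyses give square-root regret after inflating the posterior variance by a factor of order $d$ (Agrawal and Goyal, 2013b; Abeille and Lazaric, 2017; see also Jaiswal et al., 2026). Without inflation, the regret can remain linear for a time exponential in $d$ (Hamidi and Bayati, 2020b), although smooth, strongly convex action sets are benign (Abeille et al., 2025). Poly-logarithmic bounds are available for the inflated policy under gap conditions (Hamidi and Bayati, 2020a), and for arm-specific parameters under a margin condition (Park and Faradonbeh, 2024). In the latter setting, other policies attain logarithmic regret (Goldenshluger and Zeevi, 2013; Song and Zhou, 2022).

The closest earlier work is that of Gopalan et al. (2014). For finitely supported priors, they bound the number of suboptimal plays by a constant times $\log T$, where the constant maximizes over possible ways of eliminating actions. That result is an upper bound. To our knowledge, the actual constant of linear Thompson sampling has remained open.

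We determine it. Consider a finite action set spanning $\mathbb R^d$, with a unique optimal action $x^\star\ne0$ and gaps $\Delta_x$. Project each action orthogonally to $x^\star$, divide it by its gap, and let $\pi$ be the D-optimal design on the resulting points. If $\pi$ is unique, then Thompson sampling with unit Gaussian noise and the exact Gaussian posterior satisfies

$$
\frac{\mathrm{Regret}(T)}{\log T}\longrightarrow 2(d-1)\sum_x\frac{\pi_x}{\Delta_x},
$$

almost surely and in expectation. The limit is at most $2(d-1)/\Delta_{\min}$, regardless of the number of actions. Moreover, the allocation behind this formula minimizes the sum of *squared* gaps among all consistent policies, which explains the known suboptimality for the usual regret.

The analysis has two parts. First, we show that the policy explores an action only when its uncertainty-to-gap ratio is nearly the largest. Its exploration therefore follows an inexact version of the sequential design algorithm of Wynn (1970), and a determinant argument identifies the limit. Balancing of posterior tail probabilities was used for best-arm identification by Russo (2020).

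Second, convergence in expectation requires control of rare histories in which the posterior is badly misled. Without inflation, their probability and their duration cancel in the leading exponent, so we need tail bounds that are accurate to the next order. We combine such bounds with the inverse-probability comparison and the saturated-arm argument of Agrawal and Goyal (2013a,b).

Section 2 formulates the problem and Section 3 describes the policy. The results are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and complete proofs are in the appendices.

We write $\|x\|$ for the Euclidean norm, $\|x\|_B=\sqrt{x^\top Bx}$, and $B^+$ for the pseudo-inverse. The indicator of an event is $\mathbb I(\cdot)$, and $\bar\Phi$ is the upper tail of the standard normal distribution.

## 2 Problem Formulation

The action sets $\mathcal A_1,\mathcal A_2,\dots$ are independent copies of a random, nonempty, finite subset $\mathcal A$ of the unit ball of $\mathbb R^d$. No proper subspace contains $\mathcal A$ almost surely. At time $t$, the policy observes $\mathcal A_t$, selects $x_t\in\mathcal A_t$, and receives

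$$
r_t=\langle x_t,\theta\rangle+\eta_t,
$$

where $\theta$ is fixed and unknown, and the $\eta_t$ are independent standard normal variables. We call the instance *finite* if $\mathcal A$ takes finitely many values. A fixed action set is the main example.

The gap of $x\in\mathcal A$ is $\Delta_x=\max_{x'\in\mathcal A}\langle x'-x,\theta\rangle$. Writing $\Delta_t$ for the gap of $x_t$ in $\mathcal A_t$, we set

$$
\mathrm{Regret}(T)=\sum_{t=1}^T\Delta_t .
$$

**Assumption 1 (Margin Condition).** The optimal action $x^\star\in\mathcal A$ is almost surely unique. The function $h(\theta')=\mathbb E\max_{x\in\mathcal A}\langle x,\theta'\rangle$ satisfies, for a symmetric matrix $H$,

$$
h(\theta+u)=h(\theta)+\langle\mathbb Ex^\star,u\rangle+\tfrac12u^\top Hu+o(\|u\|^2).
$$

For every distribution of $\mathcal A$, this holds at Lebesgue-almost every $\theta$. Uniqueness follows from Fubini's theorem. The expansion follows from Alexandrov's theorem, which states that a finite convex function has a second-order expansion almost everywhere (Evans and Gariepy, 1992).

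**Definition 1 (Optimal Subspace).** Let $\Sigma=\mathbb E[x^\star x^{\star\top}]$, let $V$ be its range, and put $W=V^\perp$ and $m=\dim W$. The orthogonal projections on $V$ and $W$ are $\Pi$ and $P$, respectively.

Optimal actions lie in $V$ almost surely, so information about $W$ can only be obtained by incurring regret.

**Assumption 2 (Separation).** There is $\Delta_0>0$ such that, almost surely, every $x\in\mathcal A\setminus V$ has gap at least $\Delta_0$.

For a finite instance, the two assumptions together amount to uniqueness of the optimal actions, and $H=0$. Assumption 2 is vacuous if $m=0$. For arm-specific parameters and bounded contexts with densities, it says that arms which are never optimal are uniformly suboptimal.

**Definition 2 (Gap-Normalized Design).** Suppose $m\ge1$. For $x\in\mathcal A\setminus V$, let $z_x=Px/\Delta_x$. Let $\mathcal S$ be the smallest closed set that almost surely contains all the pairs $(z_x,\Delta_x)$. An *optimal design* is a probability measure $\pi$ on $\mathcal S$ that maximizes the determinant of $\int zz^\top d\pi$, viewed as an operator on $W$. Denote the maximizing operator by $\Gamma$, and set

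$$
K_-=\min_{\pi\text{ optimal}}2m\int\frac{d\pi}{\Delta},\qquad
K_+=\max_{\pi\text{ optimal}}2m\int\frac{d\pi}{\Delta}.
$$

If $m=0$, set $K_-=K_+=0$.

The set $\mathcal S$ is compact and its vectors $z$ span $W$. Hence $\Gamma$ exists and is positive definite, and it is unique by strict concavity of $\log\det$. Differentiating $\log\det((1-a)\Gamma+azz^\top)$ at $a=0$ gives the inequality of Kiefer and Wolfowitz (1960):

$$
z^\top\Gamma^{-1}z\le m\qquad\text{on }\mathcal S. \tag{1}
$$

The left side has mean $m$ under an optimal design, so equality holds on the support of every optimal design.

## 3 Thompson Sampling with Gaussian Posteriors

The policy starts from the prior $\mathcal N(0,I)$ and maintains

$$
B_t=I+\sum_{s<t}x_sx_s^\top,\qquad \widehat\theta_t=B_t^{-1}\sum_{s<t}x_sr_s .
$$

It has one parameter $v>0$. The choice $v=1$ samples from the exact posterior, while $v>1$ inflates its variance.

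**Algorithm 1: Linear Thompson sampling**

For $t=1,2,\dots$:

1. Draw an independent $\xi_t\sim\mathcal N(0,I)$ and set $\widetilde\theta_t=\widehat\theta_t+vB_t^{-1/2}\xi_t$.
2. Observe $\mathcal A_t$ and select $x_t=\operatorname{argmax}_{x\in\mathcal A_t}\langle x,\widetilde\theta_t\rangle$.
3. Observe $r_t$ and compute $B_{t+1}$ and $\widehat\theta_{t+1}$.

Ties in the second step have probability zero. The algorithm uses none of the quantities $V$, $H$, $\Delta_0$ or $\Gamma$.

## 4 Theoretical Performance Analyses

All guarantees are frequentist. For a finite instance, we call every $\theta$ that satisfies Assumptions 1 and 2 *admissible*. For other instances, we additionally exclude the Lebesgue-null set of Lemma 1, which depends only on $v$ and the distribution of $\mathcal A$. We first describe how the policy explores, and then compute its expected regret.

**Theorem 1 (Limiting Allocation).** *Let $v>0$, let $\theta$ be admissible, and suppose $m\ge1$. Almost surely, Algorithm 1 satisfies*

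$$
\frac1{\log T}\sum_{t\le T}(Px_t)(Px_t)^\top\to2mv^2\,\Gamma,
\qquad
\frac1{\log T}\sum_{t\le T}\Delta_t^2\,\mathbb I(x_t\notin V)\to2mv^2 .
$$

*Moreover, almost surely, every limit point of $\frac1{\log T}\sum_{t\le T}\Delta_t\,\mathbb I(x_t\notin V)$ lies in $[v^2K_-,v^2K_+]$. For a finite instance, both indicators can be dropped.*

The first two limits do not require the optimal design to be unique. The second depends on the instance only through the dimension $m$.

**Proof Outline.** The full argument is in Appendix B. Let $M_t$ be the restriction of $B_t$ to $W$, and let $\ell_t=2v^2\log t$. The posterior samples stay in an ellipsoid of squared radius about $\ell_t$, so an action $x\notin V$ is played only if $\|z_x\|_{M_t^{-1}}^2\ge(1-o(1))/\ell_t$. Conversely, if some $z$ exceeded this threshold by a constant factor, the policy would make polynomially many mistakes, which we rule out. These two facts fix the growth of $\det M_t$ per unit of squared gap. Comparing that growth with (1) forces equality in the arithmetic–geometric mean inequality for the eigenvalues of $\Gamma^{-1}M_t$. $\square$

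**Theorem 2 (Expected Regret).** *Let $v\ge1$, let $\theta$ be admissible, and put $K_0=\frac{1+v^2}{2}\operatorname{tr}(H\Sigma^+)$. Then*

$$
v^2K_-+K_0\le\liminf_{T\to\infty}\frac{\mathbb E\,\mathrm{Regret}(T)}{\log T}
\le\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Regret}(T)}{\log T}\le v^2K_++K_0 .
$$

*In particular, the bounds coincide if the optimal design is unique. In all cases, $\mathbb E\sum_{t\le T}\Delta_t^2/\log T\to2mv^2$.*

The first term is the cost of exploring $W$. The term $K_0$ is the cost of contexts in which two actions are nearly tied. In its factor $1+v^2$, the summand $1$ comes from estimation error and $v^2$ from posterior sampling.

**Proof Outline.** The full argument is in Appendix C. We show that the number of large mistakes made before the last atypical period has finite expectation. This supplies an integrable bound for the ratios in Theorem 1. Inside $V$, the vector $\sqrt t\,\Pi(\widetilde\theta_t-\theta)$ is asymptotically $\mathcal N(0,(1+v^2)\Sigma^+)$, and Assumption 1 converts this into a regret of $(K_0+o(1))/t$ in a typical round. $\square$

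For the two corollaries, the action set is fixed, $d\ge2$, and the optimal action $x^\star$ is unique and nonzero. Thus $m=d-1$. Let $n_x(T)$ count the plays of $x$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps.

**Corollary 1.** *Suppose that a unique probability vector $\pi$ on $\mathcal A\setminus V$ maximizes $\det\sum_x\pi_xz_xz_x^\top$. Then, almost surely, for every $x\notin V$,*

$$
\frac{n_x(T)}{\log T}\to\frac{2(d-1)v^2\pi_x}{\Delta_x^2},
\qquad\text{and}\qquad
\frac{\mathrm{Regret}(T)}{\log T}\to2(d-1)v^2\sum_{x\notin V}\frac{\pi_x}{\Delta_x}.
$$

*For $v\ge1$, the limits also hold in expectation. For every $\theta\ne0$ and $k\ge d$, the hypotheses hold for Lebesgue-almost every choice of $k$ actions.*

A policy is *consistent* if its expected regret is $o(T^a)$ for every $a>0$ and every $\theta$.

**Corollary 2.** *Algorithm 1 with $v=1$ is consistent and attains equality in the following bound, which holds for every consistent policy:*

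$$
\liminf_{T\to\infty}\frac{\mathbb E\sum_{t\le T}\Delta_t^2}{\log T}\ge2(d-1).
$$

*Consequently, its expected regret is at most $(2(d-1)/\Delta_{\min}+o(1))\log T$, and is asymptotically within a factor $\Delta_{\max}/\Delta_{\min}$ of that of any consistent policy.*

Squared regret was connected to Thompson sampling in a Bayesian formulation by Qu et al. (2025). Corollary 2 shows that the policy is asymptotically optimal for this criterion, instance by instance.

## 5 Illustrative Examples

We take $v=1$ throughout this section.

**Independent Arms.** For $\mathcal A=\{e_1,\dots,e_d\}$, the vectors $z_x$ are orthogonal and the optimal design is uniform. Corollary 1 gives $\sum_{x\ne x^\star}2/\Delta_x$, which is the Lai–Robbins constant.

**An Informative Action.** The example of Lattimore and Szepesvári (2017) has $\theta=e_1$ and $\mathcal A=\{e_1,e_2,(1-\varepsilon,a\varepsilon)\}$, with $a>0$ and $\varepsilon$ small. The two values of $z_x$ are $1$ and $a$. The regret constant of Thompson sampling is therefore $2$ for $a<1$, and it jumps to $2/\varepsilon$ for $a>1$. For $1<a<\varepsilon^{-1/2}$, the best achievable constant is $2a^2$. Letting $a\downarrow1$ shows that the factor $\Delta_{\max}/\Delta_{\min}=1/\varepsilon$ in Corollary 2 cannot be improved.

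**Continuous Contexts.** Let $\mathcal A=\{x,-x,e_3\}$, with $x$ uniform on the unit circle in the first two coordinates. Write $\theta=(u,\theta_3)$, with $u\neq0$ and $\theta_3<0$. Here $m=1$, the matrix $\Sigma$ is half the identity on $V$, and $h=2\|u\|/\pi$ near $\theta$. The optimal design sits at the smallest gap of $e_3$, which is $|\theta_3|$. For almost every such $\theta$, Theorem 2 gives

$$
\frac{\mathbb E\,\mathrm{Regret}(T)}{\log T}\to\frac2{|\theta_3|}+\frac4{\pi\|u\|}.
$$

**Several Optimal Designs.** The interval in Theorem 1 cannot be narrowed in general.

**Proposition 1.** *Let $\theta=e_1$ and $\mathcal A=\{e_1,(0,1),(\frac12,-\frac12)\}$, so that $K_-=2$ and $K_+=4$. Then $\mathrm{Regret}(T)/\log T$ converges in distribution to $2+2\Upsilon$, where $\Upsilon$ has the arcsine law on $[0,1]$.*

## 6 Concluding Remarks and Future Work

We showed that linear Thompson sampling explores according to a D-optimal design on gap-normalized actions. This gives its exact regret constant on generic finite action sets and on a broad class of contextual problems. It also identifies the criterion for which the policy is optimal.

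The results are asymptotic, and the time needed to reach the limit may be very long. We have not determined the limit of the expected regret for general instances with $K_-<K_+$. Other open directions are to remove the null set for infinite context distributions, to dispense with Assumption 2, and to treat non-Gaussian reward models.

## Organization of Appendices

Appendix A bounds the estimation error and the number of large mistakes, and shows that information along $V$ grows linearly. Appendices B and C prove Theorems 1 and 2. Appendix D proves the corollaries and Proposition 1.

## A Auxiliary Lemmas

Positive constants $c,C$ may change between lines. They may depend on the instance, $\theta$, $v$ and fixed tolerances, but not on time. For $T\ge3$, write

$$
L=\log T,\qquad \delta_T=e^{-\sqrt L/3}.
$$

We call $T$ *dyadic* if it is a power of two. Both $\delta_T$ and $L^{-2}$ are summable over dyadic $T$.

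Let $\mathcal F_t$ be the history of the first $t-1$ rounds, and define

$$
S_t=\sum_{s<t}x_s\eta_s,\qquad Z_t=\|\widehat\theta_t-\theta\|_{B_t},\qquad Z_T^*=\max_{t\le T}Z_t,\qquad u_t=\Pi(\widetilde\theta_t-\theta).
$$

The normal equations read

$$
B_t(\widehat\theta_t-\theta)=S_t-\theta. \tag{2}
$$

We also use a counting inequality. If adapted events $E_t$ have conditional probabilities $p_t$, then $\exp\sum_{s\le t}(p_s/2-\mathbb I(E_s))$ is a supermartingale. By Markov's inequality, with probability at least $1-T^{-4}$,

$$
\sum_{t\le T}p_t\le2\sum_{t\le T}\mathbb I(E_t)+8L. \tag{3}
$$

The first lemma controls the estimation error with the sharp exponent $1/2$. Its finite case is a peeling bound of the type used by Magureanu et al. (2014). Its general case uses Bayesian embedding, as in Kumar (1990).

**Lemma 1.** *The following holds for every $\theta$ if the instance is finite, and for Lebesgue-almost every $\theta$ otherwise. For each $\gamma>0$, there is $C$ such that*

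$$
\mathbb E\exp\left(\tfrac12(Z_T^*)^2-\gamma Z_T^*\right)\le CL^C\qquad\text{for all }T\ge3. \tag{4}
$$

*Proof.* Let $\varphi_\gamma(z)=\max\{1,e^{z^2/2-\gamma z}\}$, which is nondecreasing on $[0,\infty)$.

Suppose first that only $k$ distinct actions occur. Give each action $x$ its own independent noise sequence, with partial sums $S_{x,n}$, and put $Y_x=\max_{n\le T}|S_{x,n}|/\sqrt n$. If $\|u\|_{B_t}=1$, then

$$
\langle u,S_t-\theta\rangle\le\|u\|\|\theta\|+\sum_x\sqrt{n_x(t-1)}\,|\langle u,x\rangle|\,Y_x
\le\Big(\|\theta\|^2+\sum_xY_x^2\Big)^{1/2}.
$$

By (2), the right side bounds $Z_T^*$. It is also at least $\sum_xY_x/\sqrt k$, and so

$$
\varphi_\gamma(Z_T^*)\le e^{\|\theta\|^2/2}\prod_x\varphi_{\gamma/\sqrt k}(Y_x).
$$

For $z\ge1$, cover $[1,T]$ by $Cz^2L$ intervals of the form $[a,a(1+z^{-2})]$. The Gaussian maximal inequality on each interval gives $\mathbb P(Y_x\ge z)\le Cz^2Le^{-z^2/2}$. Integrating this tail gives $\mathbb E\varphi_{\gamma/\sqrt k}(Y_x)\le CL$. Independence of the $Y_x$ proves (4).

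For a general instance, temporarily draw $\theta\sim\mathcal N(0,I)$. Given $\mathcal F_t$, its law is $\mathcal N(\widehat\theta_t,B_t^{-1})$, whatever the value of $v$. Hence $Z_t$ has the chi distribution with $d$ degrees of freedom and is independent of $\mathcal F_t$.

Fix $z\ge2$, put $\alpha=1/(dz^4)$, and let $\sigma_j$ be the first $t$ with $\det B_t\ge(1+\alpha)^j$. Since $\det B_T\le T^d$, at most $Cz^4L$ of these stopping times are at most $T$. For $\sigma_j\le t<\sigma_{j+1}$, we have $B_{\sigma_j}\preceq B_t\preceq(1+\alpha)B_{\sigma_j}$, and (2) gives

$$
Z_t\le Z_{\sigma_j}+\big\|B_{\sigma_j}^{-1/2}(S_t-S_{\sigma_j})\big\|.
$$

Each coordinate of the last vector is a martingale with conditionally Gaussian increments. Its accumulated variance is at most $\alpha$ on this interval. Thus the vector exceeds $1/z$ in norm somewhere on the interval with probability at most $2de^{-z^2/2}$. Combining this with the chi tail at $z-1/z$ gives

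$$
\mathbb P(Z_T^*\ge z)\le Cz^{d+4}Le^{-z^2/2}.
$$

It follows that $\mathbb E\varphi_\gamma(Z_T^*)\le CL$ under the joint law, and that $\sum_jj^{-3}\mathbb E\varphi_\gamma(Z^*_{2^j})<\infty$. By Fubini's theorem, the same series is finite conditionally on almost every $\theta$. Monotonicity in $T$ gives (4). Finally, take the union of the null sets for $\gamma=1,\frac12,\frac13,\dots$. $\square$

From now on, $\theta$ is fixed and satisfies (4). Markov's inequality yields

$$
\mathbb P(Z_T^*>L^{1/4})=O(\delta_T),\qquad \mathbb P(Z_T^*>4\sqrt L)=O(T^{-4}). \tag{5}
$$

The next lemma bounds $N_\varepsilon(T)=\sum_{t\le T}\mathbb I(\Delta_t\ge\varepsilon)$. It does not use Assumptions 1 and 2.

**Lemma 2.** *Fix $\varepsilon>0$.*

*(a) For every $v>0$, there is $C$ with $\mathbb P\big(N_\varepsilon(T)>e^{C\sqrt L}\big)=O(\delta_T)$.*

*(b) If $v\ge1$, then any events $\mathcal B_T$ of probability $O(\delta_T)$ satisfy $\mathbb E[N_\varepsilon(T)\mathbb I(\mathcal B_T)]=O(L^{-2})$.*

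*Proof.* Choose a constant $b$ such that, for all $T\ge3$,

$$
\mathbb P(\|\xi_t\|>b\sqrt L)\le\min\big\{T^{-4},\tfrac12\bar\Phi(4\sqrt L/v)\big\}.
$$

Call a round $t\le T$ *ordinary* if $Z_t\le4\sqrt L$ and $\|\xi_t\|\le b\sqrt L$. By (5), all rounds are ordinary except with probability $O(T^{-3})$. In an ordinary round, $\|\widetilde\theta_t-\theta\|_{B_t}\le R$, where $R=(4+vb)\sqrt L$.

Call an action $x$ *resolved* at time $t$ if $\|x\|_{B_t^{-1}}<\varepsilon/(8R)$. In an ordinary round, the sampled value of a resolved action is within $\varepsilon/8$ of its true value. The elliptical potential inequality (Abbasi-Yadkori et al., 2011) states that

$$
\sum_{t\le T}\|x_t\|^2_{B_t^{-1}}\le2\log\det B_{T+1}\le2d\log(T+1).
$$

Hence the number of plays of unresolved actions is at most $U=CL^2$ on every sample path.

Call a round *hard* if $Z_t\le4\sqrt L$ and no action of $\mathcal A_t$ with gap at most $3\varepsilon/4$ is resolved. In an ordinary round that is not hard, a resolved action can be selected only if its gap is below $3\varepsilon/4+2\varepsilon/8=\varepsilon$. So, when all rounds are ordinary,

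$$
N_\varepsilon(T)\le U+\#\{\text{hard rounds}\}. \tag{6}
$$

Condition on $\mathcal F_t$ and $\mathcal A_t$ in a hard round, and let $x^\star$ be an optimal action. Since $0<\|x^\star\|_{B_t^{-1}}\le1$, the event $\langle x^\star,\widetilde\theta_t-\theta\rangle\ge-\varepsilon/2$ has probability at least $\bar\Phi((Z_t-\varepsilon/2)/v)$. If this event holds and the round is ordinary, then $x^\star$ has a larger sampled value than every resolved action. An unresolved action is therefore played with conditional probability at least

$$
q(Z_t)=\tfrac12\bar\Phi\big((Z_t-\varepsilon/2)/v\big).
$$

The function $q$ is decreasing. By (3), with probability at least $1-T^{-4}$, simultaneously for all $z$,

$$
\#\{\text{hard rounds with }Z_t\le z\}\le(2U+8L)/q(z). \tag{7}
$$

Taking $z=L^{1/4}$ and using (5) and (6) proves (a).

For (b), take $z_1=L^{1/8}$. The right side of (7) is then at most $e^{CL^{1/4}}$. The expected number of the remaining hard rounds is at most

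$$
\mathbb E\sum_{t\le T}\frac{\mathbb I(x_t\text{ is unresolved},\,Z_t>z_1)}{q(Z_t)}
\le U\,\mathbb E\frac{\mathbb I(Z_T^*>z_1)}{q(Z_T^*)} .
$$

For $v\ge1$, the Gaussian tail lower bound gives $1/q(z)\le Ce^{z^2/2-\varepsilon z/4}$. By (4) with $\gamma=\varepsilon/8$, the last display is at most $CL^Ce^{-\varepsilon z_1/8}$. Together with (6), this gives

$$
\mathbb E[N_\varepsilon(T)\mathbb I(\mathcal B_T)]
\le\big(U+e^{CL^{1/4}}\big)\mathbb P(\mathcal B_T)+CL^Ce^{-\varepsilon L^{1/8}/8}+O(T^{-2})=O(L^{-2}).\qquad\square
$$

Henceforth, $\theta$ is admissible. To obtain linear growth of information along $V$, we restrict attention to contexts in which the optimal action wins by a fixed margin, as in Goldenshluger and Zeevi (2013) and Park and Faradonbeh (2024).

**Lemma 3.** *There are $\kappa\in(0,\Delta_0]$, $c_0>0$, and events $\mathcal C_T$ of probability at least $1-Ce^{-cT}$ with the following property. For dyadic $T$, on $\mathcal C_T\cap\{N_\kappa(T)\le c_0T\}$,*

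$$
B_t\succeq c_0T\,\Pi\qquad\text{for all }t>T/2. \tag{8}
$$

*Moreover, $B_t/t\to\Sigma$ almost surely.*

*Proof.* Let $x_s^\star$ be the optimal action of $\mathcal A_s$, and let $I_s^\kappa$ indicate that all other actions of $\mathcal A_s$ have gap at least $\kappa$. Since $\mathcal A_s$ is finite and its optimum is unique, $I_s^\kappa\uparrow1$ as $\kappa\downarrow0$. Choose $\kappa$ and $c_0$ so that $\mathbb E[I_s^\kappa x_s^\star x_s^{\star\top}]\succeq6c_0\Pi$, and define

$$
\mathcal C_T=\Big\{\sum_{s\le T/2}I_s^\kappa x_s^\star x_s^{\star\top}\succeq2c_0T\,\Pi\Big\}.
$$

Hoeffding's inequality, applied entrywise on $V$, gives the probability bound. Among rounds with $I_s^\kappa=1$, we have $x_s=x_s^\star$ except in at most $N_\kappa(T)$ rounds. Each exception removes a matrix bounded by $\Pi$, which proves (8).

By Lemma 2(a) and Borel–Cantelli, $N_\varepsilon(T)=o(T)$ almost surely for every rational $\varepsilon>0$. The upper density of rounds with $x_t\ne x_t^\star$ is thus at most $\mathbb P(I_1^\varepsilon=0)$, which tends to zero with $\varepsilon$. The strong law of large numbers gives $B_t/t\to\Sigma$. $\square$

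For dyadic $T$, let $C$ be the constant of Lemma 2(a) for $\varepsilon=\kappa$, and define

$$
\mathcal G_T=\mathcal C_T\cap\{Z_T^*\le L^{1/4}\}\cap\{N_\kappa(T)\le e^{C\sqrt L}\}.
$$

Its complement has probability $O(\delta_T)$. For large $T$, this event implies (8). Since $\kappa\le\Delta_0$, it also implies that at most $e^{C\sqrt L}=T^{o(1)}$ plays up to time $T$ lie outside $V$.

## B Proof of Theorem 1

For a round with $x_t\notin V$, write $z_t=Px_t/\Delta_t$. Define

$$
M_t=I_W+\sum_{s<t:\,x_s\notin V}\Delta_s^2z_sz_s^\top,\qquad
Q_t=\sum_{s<t:\,x_s\notin V}\Delta_s^2,\qquad \ell_t=2v^2\log t .
$$

Thus $M_t$ is $PB_tP$ viewed as an operator on $W$. Let $p_t=\mathbb P(x_t\notin V\mid\mathcal F_t)$.

Fix $\varepsilon\in(0,1/8]$. For dyadic $T$, let $\mathcal E_T$ be the event that the following three statements hold:

- the event $\mathcal G_T$ occurs;
- $\|\xi_t\|^2\le2(1+\varepsilon/2)L$ for all $t\le T$;
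- inequality (3) holds for the events $\{x_t\notin V\}$.

The second statement fails with probability $O(L^{d/2}T^{-\varepsilon/2})$, so $\mathbb P(\mathcal E_T^c)=O(\delta_T)$.

**Lemma 4.** *There is a deterministic dyadic $T_\varepsilon$ such that, for dyadic $T\ge T_\varepsilon$, the event $\mathcal E_T$ implies*

$$
\|z_t\|^2_{M_t^{-1}}\ge\frac{1-\varepsilon}{\ell_t}\qquad\text{for }T/2<t\le T\text{ with }x_t\notin V, \tag{9}
$$

$$
\max_{(z,\Delta)\in\mathcal S}\|z\|^2_{M_t^{-1}}\le\frac{1+\varepsilon}{\ell_t}\qquad\text{for }T<t\le2T. \tag{10}
$$

*Proof.* All $o(1)$ terms in this proof are deterministic. Write $\zeta_t=\widetilde\theta_t-\theta$.

For (9), take $T/2<t\le T$. On $\mathcal E_T$,

$$
\|\zeta_t\|_{B_t}\le(1+o(1))\sqrt{(1+\varepsilon/2)\ell_t},
\qquad
\|u_t\|\le\frac{\|\zeta_t\|_{B_t}}{\sqrt{c_0T}}\le T^{-1/2+o(1)}. \tag{11}
$$

Let $B'=I+\sum_{s<t:\,x_s\notin V}x_sx_s^\top$. Then $B'\preceq B_t$ and $B'\preceq T^{o(1)}I$, so

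$$
\|P\zeta_t\|_{M_t}=\|\zeta_t-u_t\|_{B'}\le\|\zeta_t\|_{B_t}+o(1).
$$

If $x_t\notin V$, its selection implies

$$
\Delta_t\le\langle x_t-x_t^\star,\zeta_t\rangle\le\Delta_t\|z_t\|_{M_t^{-1}}\|P\zeta_t\|_{M_t}+2\|u_t\|.
$$

Dividing by $\Delta_t\ge\Delta_0$ proves (9) for large $T$.

For (10), inequality (3) gives $\sum_{t\le T}p_t\le T^{o(1)}$. Hence some $t\in(T/2,T]$ has $p_t\le T^{-1+o(1)}$. Fix such a $t$ and its history $\mathcal F_t$, for which $Z_t\le L^{1/4}$ and $B_t\succeq c_0T\Pi$.

Let $\mu=\max_{\mathcal S}\|z\|_{M_t^{-1}}$ be attained at $z^\circ$. Expanding in a fixed basis of $W$ chosen from the vectors of $\mathcal S$ gives $\|y\|_{M_t^{-1}}\le C_1\mu\|y\|$ for all $y\in W$. So every $z$ within distance $\varepsilon/(8C_1)$ of $z^\circ$ has $\|z\|_{M_t^{-1}}\ge(1-\varepsilon/8)\mu$.

By minimality of $\mathcal S$, every open set that meets it contains a pair $(z_x,\Delta_x)$ with positive probability. A finite cover of $\mathcal S$ then shows that $\mathcal A_t$ contains an action $x\notin V$ with $\|z_x-z^\circ\|\le\varepsilon/(8C_1)$ with probability at least $c_\varepsilon>0$, uniformly in $z^\circ$.

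Condition on such an $\mathcal A_t$ and fix such an $x$. For every $x'\in\mathcal A_t\cap V$,

$$
\langle x-x',\widetilde\theta_t\rangle\ge\Delta_x\big(\langle z_x,\zeta_t\rangle-1\big)-2\|u_t\|.
$$

Therefore $x_t\notin V$ whenever $\langle z_x,\zeta_t\rangle\ge1+\varepsilon/8$ and $\|u_t\|<\varepsilon\Delta_0/16$. The second condition fails with conditional probability $O(T^{-2})$, because $B_t\succeq c_0T\Pi$.

The variable $\langle z_x,\zeta_t\rangle$ is conditionally Gaussian, with standard deviation $v\sigma$ and mean at least $-Z_t\sigma$, where $\sigma=\|z_x\|_{B_t^{-1}}$. Restricting the supremum $\sigma=\sup_u\langle z_x,u\rangle/\|u\|_{B_t}$ to $u\in W$ shows that $\sigma\ge\|z_x\|_{M_t^{-1}}$. Consequently,

$$
p_t\ge c_\varepsilon\left[\bar\Phi\left(\frac{1+\varepsilon/8}{(1-\varepsilon/8)v\mu}+\frac{L^{1/4}}v\right)-O(T^{-2})\right].
$$

Since $p_t\le T^{-1+o(1)}$, the argument of $\bar\Phi$ is at least $(1-o(1))\sqrt{2L}$. Thus

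$$
\mu^2\le\left(\frac{1+\varepsilon/8}{1-\varepsilon/8}\right)^2\frac{1+o(1)}{2v^2L}.
$$

The squared factor is smaller than $1+\varepsilon$. The matrices $M_t$ increase with $t$, so (10) follows for large $T$. $\square$

We now prove the theorem. Let $\tau$ be twice the largest element of $\{T_\varepsilon\}\cup\{T\text{ dyadic}:\mathcal E_T\text{ fails}\}$. By Borel–Cantelli, $\tau$ is almost surely finite. The inequalities in (9) and (10) hold for all $t>\tau$.

Put $\lambda_t=(\det M_t/\det\Gamma)^{1/m}$. Since $\Gamma$ is an average of matrices $zz^\top$, the arithmetic–geometric mean inequality and (10) give

$$
\frac m{\lambda_t}\le\operatorname{tr}(M_t^{-1}\Gamma)\le\frac{1+\varepsilon}{\ell_t}\qquad\text{for }t>\tau. \tag{12}
$$

The same inequality and (1) give, for all $t$,

$$
\lambda_t\le\frac1m\operatorname{tr}(\Gamma^{-1}M_t)\le Q_t+C. \tag{13}
$$

Consider $t>\tau$ with $x_t\notin V$. Gaps are bounded and $\ell_t\to\infty$. After enlarging $T_\varepsilon$, the determinant lemma and (9) therefore give

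$$
m\log\frac{\lambda_{t+1}}{\lambda_t}=\log\big(1+\Delta_t^2\|z_t\|^2_{M_t^{-1}}\big)\ge(1-2\varepsilon)\frac{\Delta_t^2}{\ell_t}.
$$

Now let $T>t$ be any integer. By (12), $m\ell_t\le(1+\varepsilon)\min\{m\ell_T,\lambda_t\}$. Since $(1+\varepsilon)/(1-2\varepsilon)\le1+4\varepsilon$, we obtain

$$
\Delta_t^2\le(1+4\varepsilon)\int_{\lambda_t}^{\lambda_{t+1}}\frac{\min\{m\ell_T,\lambda\}}{\lambda}\,d\lambda .
$$

Let $f(a)=a$ for $a\le1$ and $f(a)=1+\log a$ for $a\ge1$, and put $a_T=\lambda_T/(m\ell_T)$. Summing over $\tau<t<T$ gives

$$
Q_T\le Q_{\tau+1}+(1+4\varepsilon)\,m\ell_T\,f(a_T). \tag{14}
$$

Combining (12), (13) and (14), almost surely,

$$
\frac1{1+\varepsilon}\le a_T\le\frac{Q_T}{m\ell_T}+o(1)\le(1+4\varepsilon)f(a_T)+o(1).
$$

Since $f(a)=o(a)$, the sequence $a_T$ is bounded. Letting $\varepsilon$ decrease to zero through rational values shows that each limit point $a$ satisfies $1\le a\le f(a)$. This forces $a=1$. Hence $a_T\to1$ and $Q_T/(m\ell_T)\to1$, which is the second limit in the theorem.

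By (13), the eigenvalues of $\Gamma^{-1}M_T/(m\ell_T)$ now have arithmetic and geometric means that both tend to one. Every eigenvalue therefore tends to one, which gives the first limit.

Let $\pi_T$ put mass $\Delta_t^2/Q_T$ at $(z_t,\Delta_t)$ for each $t<T$ with $x_t\notin V$. Then $\int zz^\top d\pi_T=(M_T-I_W)/Q_T\to\Gamma$. Since $\mathcal S$ is compact, every subsequence of $\pi_T$ has a weak limit point, and each limit point is an optimal design. The claim about regret follows from

$$
\sum_{t<T}\Delta_t\,\mathbb I(x_t\notin V)=Q_T\int\Delta^{-1}d\pi_T .
$$

Finally, $x_t\in V$ implies $\Delta_t\le2\|u_t\|$, and $u_t\to0$ almost surely by (11). In a finite instance, positive gaps are bounded away from zero, so only finitely many suboptimal plays lie in $V$. $\square$

## C Proof of Theorem 2

**Actions outside $V$.** There is nothing to prove if $m=0$. Otherwise, take $\varepsilon=1/8$ in Appendix B. Since $f(a)\le a/3+C$, inequalities (13) and (14) give, for all $T\ge3$,

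$$
Q_T\le2Q_{\tau+1}+C\log T .
$$

This is immediate for $T\le\tau+1$. Moreover, $Q_{\tau+1}\le4\|\theta\|^2N_\kappa(\tau)$, and Lemma 2(b) gives

$$
\mathbb EN_\kappa(\tau)\le2T_\varepsilon+\sum_{T\text{ dyadic}}\mathbb E\big[N_\kappa(2T)\,\mathbb I(\mathcal E_T^c)\big]<\infty .
$$

So $\sup_{T\ge3}Q_T/\log T$ is integrable. The regret incurred outside $V$ before time $T$ is at most $Q_T/\Delta_0$. Theorem 1 and the two Fatou inequalities show that its expectation, divided by $\log T$, has all limit points in $[v^2K_-,v^2K_+]$. Dominated convergence also gives $\mathbb EQ_T/\log T\to2mv^2$.

It remains to prove

$$
\mathbb E\sum_{t\le T}\Delta_t\,\mathbb I(x_t\in V)=(K_0+o(1))\log T,
\qquad
\mathbb E\sum_{t\ge1}\Delta_t^2\,\mathbb I(x_t\in V)<\infty. \tag{15}
$$

**The cost of a small error.** For $u\in V$, let $D(u,\mathcal A)$ be the gap of a maximizer of $\langle x,\theta+u\rangle$ over $\mathcal A\cap V$, and let $\rho(u)=\mathbb ED(u,\mathcal A)$. Then $D\le2\|u\|$. Almost surely, $x_t\in V$ implies $\Delta_t=D(u_t,\mathcal A_t)$.

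Define $g(u)=\max_{x\in\mathcal A}\{\langle x-x^\star,u\rangle-\Delta_x\}$. Assumption 1 says that $\mathbb Eg(u)=\frac12u^\top Hu+o(\|u\|^2)$. If $\|u\|<\Delta_0/2$, the action defining $D$ also attains $g(u)$. Using this action in $g(au)$, for $a>0$, gives

$$
(a-1)D(u,\mathcal A)\le g(au)-ag(u).
$$

Take expectations, let $u\to0$, and then let $a\to1$ from each side. This yields

$$
\rho(u)=\tfrac12u^\top Hu+o(\|u\|^2),\qquad \rho(u)\le C\|u\|^2\quad\text{for all }u\in V, \tag{16}
$$

where the global bound also uses $D\le2\|u\|$.

**Atypical rounds.** For $t\in(T/2,T]$ with $T$ dyadic, define the $\mathcal F_t$-measurable event

$$
G_t=\Big\{Z_t\le L^{1/4},\quad B_t\succeq c_0T\Pi,\quad \sum_{s<t}\mathbb I(x_s\notin V)\le T^{1/4}\Big\}.
$$

For large $T$, it contains $\mathcal G_T$. We split the rounds of this block in which $G_t$ fails into two types.

First, suppose that $B_t\succeq c_0T\Pi$ still holds. Since $u_t$ is independent of $\mathcal A_t$, (16) bounds the conditional expected regret inside $V$ by $C(Z_t^2+1)/T$. By Cauchy–Schwarz and (4), these rounds contribute at most

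$$
C\,\mathbb E\big[((Z_T^*)^2+1)\,\mathbb I(\mathcal G_T^c)\big]=O(L^{-2}).
$$

Second, suppose that $B_t\succeq c_0T\Pi$ fails. By Lemma 3, either $\mathcal C_T$ fails or $N_\kappa(T)>c_0T$. Gaps are at most $2\|\theta\|$, so by Lemma 2(b) these rounds contribute at most

$$
CTe^{-cT}+C\,\mathbb E[N_\kappa(T)\,\mathbb I(\mathcal G_T^c)]=O(L^{-2}).
$$

Summing over dyadic $T$ shows that atypical rounds contribute $O(1)$ to both sums in (15).

**Typical rounds.** Independence of $\mathcal A_t$ gives

$$
\mathbb E[\Delta_t\,\mathbb I(x_t\in V,G_t)]
=\mathbb E[\rho(u_t)\,\mathbb I(G_t)]-\mathbb E[D(u_t,\mathcal A_t)\,\mathbb I(x_t\notin V,G_t)].
$$

A block has at most $T^{1/4}+1$ rounds in which both $G_t$ and $x_t\notin V$ hold. In each of them, $D\le C(L^{1/4}+\max_{s\le T}\|\xi_s\|)/\sqrt T$. The subtracted terms thus sum to $O(T^{-1/5})$ over the block, and to $O(1)$ over all blocks.

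Let $J_t=\Pi B_t\Pi$, viewed as an operator on $V$. On $G_t$, the matrix $\Pi B_tP$ has norm at most $T^{1/4}$, and $\|\widehat\theta_t-\theta\|\le Z_t$. Projecting (2) on $V$ gives

$$
\Pi(\widehat\theta_t-\theta)=J_t^{-1}\big(\Pi S_t+O(t^{1/3})\big). \tag{17}
$$

On the same event, the Schur complement formula gives $\Pi B_t^{-1}\Pi=(J_t+O(t^{1/2}))^{-1}$ on $V$.

By Lemma 3, $B_t/t\to\Sigma$. The martingale central limit theorem therefore gives $S_t/\sqrt t\Rightarrow\mathcal N(0,\Sigma)$. Since $\mathbb P(G_t)\to1$, it follows that $\sqrt t\,\Pi(\widehat\theta_t-\theta)\Rightarrow\mathcal N(0,\Sigma^+)$.

Given $\mathcal F_t$, the vector $\sqrt t\,\Pi(\widetilde\theta_t-\widehat\theta_t)$ is a centered Gaussian whose covariance tends to $v^2\Sigma^+$ in probability. Taking characteristic functions, we obtain

$$
\sqrt t\,u_t\,\mathbb I(G_t)\Rightarrow\mathcal N\big(0,(1+v^2)\Sigma^+\big).
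$$

These vectors have bounded fourth moments, by (17), the bound $B_t\succeq c_0t\Pi$ on $G_t$, and $\mathbb E\|S_t\|^4=O(t^2)$. Hence (16) gives

$$
t\,\mathbb E[\rho(u_t)\,\mathbb I(G_t)]\to\tfrac12(1+v^2)\operatorname{tr}(H\Sigma^+)=K_0 .
$$

Summing over $t$ proves the first part of (15). For the second part, $D^2\le2\|u\|D$ and (16) give

$$
\mathbb E[\Delta_t^2\,\mathbb I(x_t\in V,G_t)]\le C\,\mathbb E[\|u_t\|^3\,\mathbb I(G_t)]=O(t^{-3/2}),
$$

which is summable. $\square$

## D Proofs of the Corollaries and Proposition 1

**Proof of Corollary 1.** By Theorem 1, the weights $\Delta_x^2n_x(T)/Q_{T+1}$, for $x\notin V$, have a design matrix that converges to $\Gamma$. By uniqueness, they converge to $\pi$, which gives both limits. For $v\ge1$, the integrable bound of Appendix C and (15) give convergence in expectation.

For genericity, draw the actions independently from the uniform distribution on the unit ball. Almost surely, they span $\mathbb R^d$, the optimum is unique, and $\langle x^\star,\theta\rangle\ne0$. Condition on the index and value of the optimal action. Write another action as $ax^\star+y$, with $y\in W$. For $a\ne1$, the map

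$$
y\mapsto \frac{y}{(1-a)\langle x^\star,\theta\rangle-\langle y,\theta\rangle}
$$

is a diffeomorphism onto its image. Hence the vectors $z_x$ have a joint density.

Let $p=m(m+1)/2$. The constant function and the $p$ quadratic monomials on $W$ are linearly independent polynomials. Thus, almost surely, no $p+1$ of the points satisfy a common equation $z^\top\Gamma^{-1}z=m$, and any $p$ or fewer of the matrices $z_xz_x^\top$ are linearly independent. Optimal designs are supported where (1) is an equality, so $\sum_x\pi_xz_xz_x^\top=\Gamma$ determines $\pi$. $\square$

**Proof of Corollary 2.** For every $\theta$, the two parts of Lemma 2 give $\mathbb EN_\varepsilon(T)\le e^{C\sqrt L}+O(1)$. Taking $\varepsilon$ to be the smallest positive gap, if there is one, proves consistency.

Now consider any consistent policy, and let $\bar B_T=\mathbb E\sum_{t\le T}x_tx_t^\top$. We use the following lower bound (Lattimore and Szepesvári, 2017, Theorem 1; Hao et al., 2020, Section 3). If the finite action set spans $\mathbb R^d$ and the optimum is unique, then $\bar B_T$ is invertible for large $T$, and every suboptimal $x$ satisfies

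$$
\limsup_{T\to\infty}\ \log T\,\|x-x^\star\|^2_{\bar B_T^{-1}}\le\Delta_x^2/2 .
$$

Let $\bar M_T=P\bar B_TP$ on $W$. Restricting the dual norm to $W$ gives $\|Px\|_{\bar M_T^{-1}}\le\|x-x^\star\|_{\bar B_T^{-1}}$. Therefore

$$
d-1=\operatorname{tr}(\bar M_T^{-1}\bar M_T)=\sum_x\mathbb En_x(T)\,\|Px\|^2_{\bar M_T^{-1}}
\le\frac{1+o(1)}{2\log T}\,\mathbb E\sum_{t\le T}\Delta_t^2 .
$$

Theorem 2 gives equality in the limit for Thompson sampling. The remaining claims follow from $\Delta_t^2/\Delta_{\max}\le\Delta_t\le\Delta_t^2/\Delta_{\min}$. $\square$

**Proof of Proposition 1.** Write $x_+=(0,1)$ and $x_-=(\frac12,-\frac12)$. Their gaps are $1$ and $\frac12$, and their vectors $z$ are $+1$ and $-1$. Theorem 1 gives $M_t=1+Q_t\sim2\log t$. If $\widetilde\theta_t=(a,w)$ with $a>0$, then the policy plays $x_+$ exactly when $w>a$, and $x_-$ exactly when $w<-a$.

Almost surely, the event $G_t$ of Appendix C holds for all large $t$. Given such a history, $|a-1|\le t^{-1/3}$ except with probability at most $t^{-2}$. Also, $w\sim\mathcal N(\widehat w_t,\sigma_t^2)$, where $\widehat w_t\to0$ and $\sigma_t^{-2}=M_t+o(1)$. Writing $y_s$ for the second coordinate of $x_s$, the second row of (2) gives

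$$
M_t\widehat w_t=\sum_{s<t}y_s\eta_s+o(1). \tag{18}
$$

Suppose $\widehat w_t\ge M_t^{-2/3}$. We have

$$
\mathbb P(x_t=x_-\mid\mathcal F_t)\le\bar\Phi\Big(\frac{1-t^{-1/3}+\widehat w_t}{\sigma_t}\Big)+t^{-2},
\qquad
p_t\ge\bar\Phi\Big(\frac{1+t^{-1/3}-\widehat w_t}{\sigma_t}\Big)-t^{-2}.
$$

The inequality $\bar\Phi(x+b)\le e^{-xb}\bar\Phi(x)$, valid for $x,b\ge0$, then gives, for large $t$,

$$
\mathbb P(x_t=x_-\mid\mathcal F_t)\le e^{-M_t^{1/3}}p_t+2t^{-2}.
$$

By (3) and Theorem 1, $\sum_{t\le T}p_t=O(\log T)$ almost surely, so the right side is summable. By the conditional Borel–Cantelli lemma, $x_-$ is played only finitely often while $\widehat w_t\ge M_t^{-2/3}$. Symmetrically, $x_+$ is played only finitely often while $\widehat w_t\le-M_t^{-2/3}$.

Since $y_t^2=\Delta_t^2$, we may realize the terms $y_t\eta_t$ as the increments of a standard Brownian motion $\beta$ over the intervals $[Q_t,Q_{t+1})$. The sum in (18) is then $\beta(Q_t)$. Label each nonempty interval by the action played.

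The intervals have length at most one, and the oscillation of $\beta$ on $[s-1,s]$ is almost surely $O(\sqrt{\log s})$. So, for all large $s$, the interval containing $s$ is labeled $x_+$ if $\beta(s)>s^{2/5}$, and $x_-$ if $\beta(s)<-s^{2/5}$. The set of $s\le S$ with $|\beta(s)|\le s^{2/5}$ has expected length $O(S^{9/10})$.

An interval labeled $x_+$ contributes its length to the regret, and an interval labeled $x_-$ contributes twice its length. Since $Q_{T+1}\sim2\log T$,

$$
\mathrm{Regret}(T)=2\log T+\int_0^{2\log T}\mathbb I(\beta(s)<0)\,ds+o_{\mathbb P}(\log T).
$$

By Lévy's arcsine law, the integral divided by $2\log T$ has the distribution of $\Upsilon$. $\square$
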